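# Identifying Natural Direct and Indirect Effects in Nonlinear Factor Models with Arbitrarily Dependent Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor methods for mediation analysis estimate each subject's latent confounders and mediators, and their guarantees require the error of that step to vanish. It need not vanish when the measurements are few or share their errors. We show that nonlinearity of the loadings makes this step unnecessary. Throughout, the loadings are unknown, the number of measurements is fixed, and the additive error vector has an arbitrary unknown law, which need have neither independent components nor moments. We prove two identification theorems. First, natural direct and indirect effects are identified, with no completeness or rank condition, whenever the tangent spaces of the loadings are in general position. This holds for almost every loading with at least $2d+2$ measurements of $d$ factors. Second, suppose the latent mediator follows a nonparametric regression on treatment and covariates, with Gaussian disturbance and a continuously distributed mean. Then a bi-Lipschitz loading guarantees identification if and only if it has no affine direction. In particular, one nonlinear measurement of a scalar mediator suffices. In the first setting we give a consistent estimator, which is $\sqrt n$-asymptotically normal at almost every admissible parameter of an analytic latent model, for every error law.

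## 1 Introduction

Natural direct and indirect effects measure how much of a treatment effect passes through a mediator (Pearl, 2001; Imai et al., 2010). In molecular studies both the mediator and the confounders may be biological states that are seen only through assays. Bo, Mukherjee and Ghassami (2026) model such assays as unknown nonlinear functions of latent factors plus noise. Their method, MediEncoder, learns covariate and mediator representations that are coupled through the treatment. They prove asymptotic normality assuming that the representations recover a transformation of the factors with error $o(n^{-1/4})$. This leaves two questions open. What does the model determine when the factors cannot be recovered? And what is gained by coupling the mediator to the other variables?

Existing approaches mostly rely on errors that average out or split into independent groups. Factor methods let the number of measurements diverge (Feng, 2026; Deaner et al., 2026; Yadav et al., 2026). Proxy methods use two or three conditionally independent proxies (Hu and Schennach, 2008; Miao et al., 2018; Ghassami et al., 2025; Guo et al., 2026). Deconvolution with unknown noise uses two independent blocks of errors (Gassiat et al., 2022). A batch effect shared by all assays of a specimen can violate each of these requirements. For linear loadings some restriction is unavoidable, because a shared error can imitate a factor. Appendix A discusses this literature further.

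We show that a shared error cannot imitate a suitably nonlinear factor. Comparing the measurements across values of the treatment, outcome or covariates cancels the error law and leaves a convolution equation for the latent laws. We solve that equation in two settings. One uses only the geometry of the loadings. The other uses the structural equation that motivates the coupling in MediEncoder.

The paper has three main results. **(i)** For *twisted* loadings, the effects are identified under every error law, with both confounders and mediators latent (Theorem 1). Twistedness is generic once there are $2d+2$ measurements of $d$ factors. **(ii)** Under a Gaussian structural equation we determine exactly which bi-Lipschitz loadings guarantee identification (Theorem 2). This result needs no more measurements than factors. **(iii)** For twisted loadings, a minimum-distance estimator is consistent nonparametrically, and asymptotically normal in analytic latent models (Theorem 3). A lower bound shows that no polynomial rate is possible nonparametrically.

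## 2 Model Description

We observe $n$ independent copies of $(A,Y,X,M)$, with treatment $A\in\{0,1\}$ and outcome $Y$ satisfying $\mathbb EY^2<\infty$. The covariate factor $f_X$ and the mediator factor $f_M$ are latent, and
$$X=\phi_X(f_X)+u_X,\qquad M=\phi_M(f_M)+u_M. \tag{1}$$
Write $f=(f_X,f_M)$. Under consistency, positivity and sequential exchangeability at the latent level, the counterfactual mean $\mathbb E\,Y^{(a,f_M^{(a')})}$ equals
$$\theta(a,a')=\mathbb E\big[\,\mathbb E\{\,\mathbb E(Y\mid A=a,f)\mid A=a',f_X\}\,\big] \tag{2}$$
(Imai et al., 2010). The natural indirect effect is $\theta(1,1)-\theta(1,0)$ and the natural direct effect is $\theta(1,0)-\theta(0,0)$. We write $\theta$ for the vector of the four means.

Put $Z=(X,M)=V+u$, where the signal $V$ has blocks $V_k=\phi_k(f_k)\in\mathbb R^{q_k}$ with $f_k\in\mathbb R^{d_k}$, $k=1,\dots,K$. Equation (1) is the case $K=2$. Larger $K$ allows $X$ and $M$ to consist of several groups of measurements, each with its own factors. The factors of different blocks may be dependent.

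A *loading of dimension $d$* is an injective $C^1$ map $\phi$ from an open set $\Omega\subset\mathbb R^d$ to $\mathbb R^q$ whose Jacobian $\nabla\phi(x)$ has rank $d$ everywhere. We write $\mathcal M=\phi(\Omega)$ for its image and $T_x=\operatorname{range}\nabla\phi(x)$ for its tangent spaces.

**Assumption 1 (Causal model).** The effects are given by (2), whose integrals converge absolutely, and $0<\Pr(A=1\mid f)<1$ almost surely.

**Assumption 2 (Measurement).** Each $\phi_k$ is a loading and each $f_k$ has a Lebesgue density on its domain. For some $\varepsilon>0$, $\mathbb Ee^{\varepsilon|V|}<\infty$. The error $u$ is independent of $(f,A,Y)$.

A *model* is any specification satisfying these two assumptions. Nothing is assumed about the law of $u$. In particular, all its coordinates may be dependent, including those of $u_X$ with those of $u_M$. Tildes mark the objects of a second model.

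## 3 Proposed Method: Ratio Matching

For a square-integrable $g=g(A,Y)$, define
$$F_g(z)=\mathbb E[g\,e^{iz\cdot V}],\qquad \Phi_g(z)=\mathbb E[g\,e^{iz\cdot Z}].$$
Since $\Phi_g(z)=F_g(z)\,\mathbb Ee^{iz\cdot u}$, the ratio
$$R_g=F_g/F_1=\Phi_g/\Phi_1 \tag{3}$$
is defined near the origin, observable, and free of the error law. Each $F_g$ is real-analytic on the whole space. Hence, if two models have the same ratio near the origin, then
$$\tilde F_gF_1=\tilde F_1F_g\quad\text{everywhere.} \tag{4}$$

The estimator matches three of these ratios. Fix the factor dimensions and a constant $C_0\ge3$, and let the factors range over unit cubes. A candidate $Q$ consists of loadings $\phi_k$, a density $h$ of $f$, a probability $\rho(f)=\Pr(A=1\mid f)$, and regressions $\mu_a(f)=\mathbb E(Y\mid A=a,f)$. Let $\mathcal Q$ be the class of candidates such that:

- $\phi_k,\nabla\phi_k,h,\rho,\mu_0,\mu_1$ are bounded by $C_0$ and are $C_0$-Lipschitz;
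- $h$, $\rho$ and $1-\rho$ are at least $1/C_0$;
- $|\phi_k(x)-\phi_k(x')|\ge|x-x'|/C_0$.

Let $\mathbb B$ be the ball of radius $1/(3C_0\sqrt K)$ about the origin. For every candidate, $|F_1|\ge1/2$ on $\mathbb B$ and on the complex ball of the same radius.

> **Algorithm 1 (Ratio matching).**
>
> *Input:* the data and a compact class $\mathcal Q'\subset\mathcal Q$.
>
> 1. For $Q\in\mathcal Q'$, let $R_{g,Q}$ be the ratio $F_g/F_1$ computed under $Q$.
> 2. With $\mathbb P_n$ the sample mean, choose $\hat Q\in\mathcal Q'$ to minimize
> $$\sum_{g\in\{A,Y,AY\}}\int_{\mathbb B}\Big|\mathbb P_n\big[\{g-R_{g,Q}(z)\}e^{iz\cdot Z}\big]\Big|^2dz .$$
> 3. Return $\hat\theta=\theta(\hat Q)$, computed from (2).

**Remark 1 (Why no encoder is used).** Suppose $u$ is a nondegenerate Gaussian vector and $\nu$ has an $L$-Lipschitz left inverse. Every encoder $\hat f(Z)$ then satisfies
$$\|\hat f-\nu(f)\|_{L_2}\ge L^{-1}\|f-\mathbb E(f\mid Z)\|_{L_2}>0.$$
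So with a fixed number of measurements, the factor-recovery assumption of Bo et al. (2026) fails for every encoder.

**Remark 2 (Why coupling is needed).** The law of $M$ alone cannot identify the law of its signal. If the signal and the error each lie on a curve, their roles can be exchanged. Dependence on another observed variable is what tells them apart.

## 4 Theoretical Analysis

We begin with a condition on the loadings alone.

**Definition 1 (Twisted loading).** A loading of dimension $d$ is *twisted* if:

- **(T1)** $T_x\ne T_{x'}$ whenever $x\neq x'$.
- **(T2)** For every $d$-dimensional subspace $L\subset\mathbb R^q$, almost every $x$ has two properties: $T_x\cap L=\{0\}$, and $T_{x'}\subset T_x+L$ only if $x'=x$ or $T_{x'}=L$.

A curve is twisted if its tangent vectors at any four distinct points are linearly independent. Indeed, a line $L$ then lies in the span of at most one pair of tangent lines different from $L$, so only finitely many $x$ are exceptional. The curve $(x,x^2,x^3,x^4)$ is an example, by the Vandermonde determinant.

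So are four logistic responses $\{1+e^{b_j-x}\}^{-1}$ with distinct $b_j$. Up to positive factors, their derivatives form the matrix $[(e^{x_i}+e^{b_j})^{-2}]$. By Borchardt's identity, its determinant is a Cauchy determinant times a positive permanent.

**Proposition 1.** *Let $q\ge2d+2$, let $\Omega\subset\mathbb R^d$ be open, and let $\phi_0:\Omega\to\mathbb R^q$ be any $C^2$ map. For Lebesgue-almost every polynomial map $\pi$ of degree at most $4q^2$, the map $\phi_0+\pi$ is a twisted loading.*

Let $\mathcal G$ be a countable family of square-integrable functions of $(A,Y)$ containing $1,A,Y,AY$. Call block $k$ *active* if some $R_g$, $g\in\mathcal G$, depends on $z_k$. If $\mathcal G$ determines measures, a block is active whenever $Z_k$ and $(A,Y)$ are dependent.

**Theorem 1.** *Consider a model whose loadings are twisted. Let a second model have the same ratios $R_g$, $g\in\mathcal G$, near the origin, as it does if the observed laws agree. Suppose that for each $k$, either $\tilde d_k\le d_k$ or $\tilde\phi_k$ is twisted. Then:*

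1. *$\tilde\theta=\theta$.*
2. *$\tilde d_k=d_k$ for every active block.*
3. *If the observed laws agree, all blocks are active and all $\tilde\phi_k$ are twisted, then $(A,Y,\tilde V)$ has the law of $(A,Y,V+c)$ for a constant $c$.*

Thus the effects are identified among all twisted models, even when the factor dimensions are unknown. Part 1 has no relevance condition, because the proof shows that an inactive block does not affect (2). The geometry also separates an effect of treatment on the mediator from an effect of treatment on the assay.

**Corollary 1 (Differential error).** *Weaken the independence in Assumption 2 to $u\perp(f,Y)\mid A$, so that the law of $u$, including its location, may depend on $A$. Suppose each $Z_k$ is dependent with $Y$ within each treatment arm. Then $\theta$ is identified among models with twisted loadings.*

We next ask what the structural equation for the mediator adds. Take $K=2$, with $f_M\in\mathbb R^d$ and $M\in\mathbb R^q$.

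**Assumption 3 (Structural model).**

- (a) $f_M=m_A(f_X)+\Sigma_A^{1/2}\xi$, where $\xi\sim N(0,I_d)$ is independent of $(A,f_X)$ and $\Sigma_0,\Sigma_1$ are positive definite.
- (b) $m_0(f_X)$ has a Lebesgue density on $\mathbb R^d$.
- (c) $\phi_M:\mathbb R^d\to\mathbb R^q$ is bi-Lipschitz.
- (d) Either $f_X$ is observed in all models under consideration, or in all of them $\phi_X$ is twisted and $X$ is dependent with $(A,Y)$.

The dimension $d$, the functions $m_0,m_1,\phi_M$ and the matrices $\Sigma_a$ are unknown. The functions $m_a$ need only be measurable, and the range of $m_0$ may be arbitrarily small. The outcome model is unrestricted.

Call $v\ne0$ an *affine direction* of $\phi$ if there is a vector $w$ with $\phi(x+\tau v)=\phi(x)+\tau w$ for all $x\in\mathbb R^d$ and $\tau\in\mathbb R$.

**Theorem 2.** *Consider models satisfying Assumptions 1–3, and fix a $C^1$ bi-Lipschitz map $\phi:\mathbb R^d\to\mathbb R^q$, where $q\ge d$.*

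1. *Suppose $\phi$ has no affine direction and a model has $\phi_M=\phi$. Then every model with the same observed law has the same mediator dimension, the same law of $(A,Y,V)$ up to a translation of $V$, and the same $\theta$.*
2. *Suppose $\phi$ has an affine direction. Then there are two models with $\phi_M=\phi$ that have the same observed law and different natural indirect effects.*

For $d=q=1$, the loadings that fail are exactly the affine ones. In any dimension, every linear factor model fails, and an arbitrarily small perturbation on a small ball can restore identification. An additive loading $\sum_j\gamma_j(x_j)$ identifies the effects exactly when no $\gamma_j$ is affine.

We now turn to estimation in the setting of Theorem 1.

**Theorem 3.** *Let the true model satisfy Assumptions 1 and 2, with latent part $Q_0\in\mathcal Q$.*

1. *If $Q_0\in\mathcal Q'$ and its loadings are twisted, then $\hat\theta\to\theta$ in probability for every error law. One may take $\mathcal Q'=\mathcal Q$.*
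2. *Let $\{Q_\beta:\beta\in B'\}\subset\mathcal Q$, with $B'\subset\mathbb R^m$ open and connected. Suppose the components of $Q_\beta$ are jointly real-analytic in $(\beta,f)$ on a neighborhood of $B'$ times the closed cube. Take $\mathcal Q'=\{Q_\beta:\beta\in B\}$ for a compact $B\subset B'$. There is a Lebesgue-null set $\mathcal N$ with the following property. If $Q_0=Q_{\beta_0}$ has twisted loadings and $\beta_0\in\operatorname{int}B\setminus\mathcal N$, then for every error law $\sqrt n(\hat\theta-\theta)$ converges to a centered, possibly degenerate, normal law.*

Part 2 covers fixed networks with analytic activations. Their weights need not be identified, and no information matrix is assumed nonsingular. By Proposition 1, almost every $\beta$ gives twisted loadings if each $q_k\ge2d_k+2$ and each loading contains a free polynomial term of degree $4q_k^2$. Some restriction of the latent model is needed for a $\sqrt n$ rate.

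**Proposition 2.** *Let $K=2$ and $M\in\mathbb R^q$. Fix any loadings allowed in $\mathcal Q$ and let $u\sim N(0,I)$, all known. There is $c>0$ such that, for all large $n$, every estimator of $\theta(1,0)$ errs by at least $c(\log n)^{-3q}$ with probability at least $1/3$ under some $Q\in\mathcal Q$ with these loadings.*

## 5 Conclusion

In a nonlinear factor model, natural effects can be identified even though no subject's factors can be recovered and no two measurement errors are independent. With $2d+2$ generic measurements, the treatment and outcome supply all the side information that is needed. With a Gaussian structural equation, $d$ measurements suffice, and affine directions are the only obstruction. This gives the coupling in MediEncoder a precise role, as a source of identification.

**Limitations and future work.** The errors must be additive and independent of the factors. We do not know whether $2d+2$ is the smallest generic threshold. Additive loadings in two or more factors are not twisted, and for them we rely on Theorem 2. That theorem assumes a Gaussian structural disturbance, and we have not developed estimation under it. Algorithm 1 is a nonconvex problem that we have not studied numerically, and its normal limit is pointwise in $\beta_0$.

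# Appendix

## A Related Work

**Latent mediation and proxies.** For linear factor models, Yadav et al. (2026) obtain identification as the number of measurements grows, and note that it generally fails when that number is fixed. Poux-Médard et al. (2026) assume that the latent mediator is exactly recoverable. Dukes et al. (2023) treat hidden confounders and Ghassami et al. (2025) treat hidden mediators, each using two proxies and completeness conditions. Guo et al. (2026) extend the argument of Hu and Schennach (2008) to several latent variables, with three conditionally independent proxies for each.

**Unknown error laws.** The closest results are those of Gassiat et al. (2022) and Capitao-Miniconi et al. (2023). They identify a signal, possibly supported on a manifold, without auxiliary variables but with two independent blocks of errors. Hälvä et al. (2021) apply that idea to nonlinear independent component analysis, where Khemakhem et al. (2020) had kept the error law fixed. Step 1 of Appendix E adapts the entire-function argument of Gassiat et al. Their tail condition excludes signals of Gaussian order. At that order a quadratic ambiguity remains, and Steps 2–4 resolve it.

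Theorem 2 belongs to the line of exact characterizations begun by Reiersøl (1950). Schennach and Hu (2013) treat a scalar regressor with an independent additive outcome error. Schennach (2013) treats Berkson errors using an additional instrument.

**Borrowed techniques.** Equation (4) is the cross-relation of multichannel blind deconvolution (Xu et al., 1995). Lemma 2 is a geometric analogue of the algebraic independence of measures on independent sets (Rudin, 1962, Chapter 5). Definition 1 is related to totally skew embeddings (Ghomi and Tabachnikov, 2008), and polynomial perturbation is used as in Sauer et al. (1991). The last step of Appendix E is the classical argument for densities with normal conditionals (Arnold et al., 1999). Algorithm 1 uses a continuum of moment conditions (Carrasco and Florens, 2000), and its analysis uses generic constant rank as in Shapiro (1986).

## B Proof of Theorem 1 and Corollary 1

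Write $\Psi_\#k$ for the image of the measure $k(w)\,dw$ under a map $\Psi$, and $\mathcal H^d$ for Hausdorff measure. For a loading $\phi$, let $L^1(\phi)=\{\phi_\#a:a\in L^1(\Omega;\mathbb C)\}$. By the area formula, these are the finite complex measures on $\mathcal M$ that are absolutely continuous with respect to $\mathcal H^d$. The next two lemmas are proved in Appendix C.

**Lemma 1.** *Let $U$ be a countable disjoint union of open subsets of $\mathbb R^N$. Let $\Psi:U\to\mathbb R^q$ be $C^1$ with injective differential almost everywhere. There is a Borel set $G\subset U$ of full measure, on which the differential is injective, such that:*

1. *If $w,w'\in G$ and $\Psi(w)=\Psi(w')$, then $\nabla\Psi(w)$ and $\nabla\Psi(w')$ have the same range.*
2. *If $k\in L^1(U)$ and $\Psi_\#k=0$, then for almost every $w$ with $k(w)\neq0$ there is $w'\in G\setminus\{w\}$ with $\Psi(w')=\Psi(w)$.*

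**Lemma 2 (Cancellation).** *Let $\phi$ be twisted of dimension $d$, and let $\tilde\phi$ be a loading of dimension $\tilde d\le d$. Distinct translates of $\mathcal M$ meet in $\mathcal H^d$-null sets, and*
$$\mathcal C=\{c:\mathcal H^d((\mathcal M+c)\cap\tilde{\mathcal M})>0\}$$
*is countable. It is empty if $\tilde d<d$. Suppose $\alpha,\beta\in L^1(\phi)$ are linearly independent, $\tilde\alpha,\tilde\beta\in L^1(\tilde\phi)$, and $\alpha*\tilde\beta=\beta*\tilde\alpha$. Then $\tilde\alpha=\lambda*\alpha$ and $\tilde\beta=\lambda*\beta$ for a finite complex measure $\lambda$ on $\mathcal C$.*

**Step 1: Sections.** Fix all frequencies $z_{-k}$ other than $z_k$. Then $z_k\mapsto F_g(z)$ is the Fourier transform of the measure
$$\alpha_g=\mathbb E\big[g\,e^{iz_{-k}\cdot V_{-k}}\,1\{V_k\in\cdot\,\}\big]\in L^1(\phi_k).$$
If $k$ is active, there are $g_0,z_k,z_k'$ for which
$$F_1(z_k,z_{-k})F_{g_0}(z_k',z_{-k})-F_1(z_k',z_{-k})F_{g_0}(z_k,z_{-k})$$
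is a nonzero analytic function of $z_{-k}$. So $\alpha_1$ and $\alpha_{g_0}$ are linearly independent for almost every $z_{-k}$. The same holds in the second model.

Suppose $d_k\ne\tilde d_k$. The loading of larger dimension is twisted, so (4) and Lemma 2 force the two measures on the other loading to vanish. This contradicts their independence and proves part 2. Let $\mathcal C_k$ be the set given by Lemma 2 for an active block $k$.

**Step 2: Factorization.** Number the active blocks $1,\dots,J$. Let $V^*$ be $V$ with its inactive blocks replaced by zero, and put $F_g^*(z)=\mathbb E[ge^{iz\cdot V^*}]$. The ratios do not depend on inactive frequencies, so $F_g^*/F_1^*=R_g$ near the origin. Hence (4) and Step 1 hold with $F^*$ in place of $F$.

For $0\le j\le J$ and $c\in\mathcal C_1\times\dots\times\mathcal C_j$, define
$$E_c=\{\tilde V_i\in\mathcal M_i+c_i\text{ for all }i\le j\},\qquad \tilde F_{g,c}(z)=\tilde{\mathbb E}[g\,1_{E_c}e^{iz\cdot\tilde V}].$$
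We claim that the events $E_c$ form a partition up to null sets, and that there are functions $\kappa_c$ with
$$\tilde F_{g,c}(z)=\kappa_c(z_{>j})\,e^{ic\cdot z_{\le j}}F_g^*(z)\quad\text{for all }g\in\mathcal G\text{ and almost all }z. \tag{5}$$
For $j=0$, take $\kappa=\tilde F_1/F_1^*$, which is defined almost everywhere.

Assume the claim for $j=k-1$. Then $\tilde F_{g,c}F_1^*=\tilde F_{1,c}F_g^*$ everywhere, by continuity. For fixed $z_{-k}$, let $\alpha_g$ and $\tilde\alpha_g$ be the section measures of $F_g^*$ and $\tilde F_{g,c}$. For almost every $z_{-k}$, Lemma 2 gives a measure $\lambda=\lambda_{z_{-k}}$ on $\mathcal C_k$ with $\tilde\alpha_1=\lambda*\alpha_1$. The transform of $\alpha_1$ is nonzero almost everywhere, so the cross-relation gives $\tilde\alpha_g=\lambda*\alpha_g$ for all $g$.

In particular $\tilde\alpha_1$ is carried by $\mathcal M_k+\mathcal C_k$. Letting $z_{-k}\to0$ shows that $\tilde V_k\in\mathcal M_k+\mathcal C_k$ almost surely on $E_c$. The translates are essentially disjoint, so restricting to $\mathcal M_k+e$ gives
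$$\tilde F_{g,(c,e)}(z)=\lambda_{z_{-k}}(\{e\})\exp(ie\cdot z_k)F_g^*(z).$$
By (5), the Fourier transform of $e^{-ic\cdot z_{<k}}\lambda_{z_{-k}}$ equals $\kappa_c(\cdot,z_{>k})$ almost everywhere. This measure therefore depends only on $z_{>k}$. The claim follows for $j=k$.

At $j=J$, the function $F_g^*$ depends only on $z_{\le J}$. Thus $\kappa_c$ has a continuous version, for which (5) holds everywhere. Taking $g=1$ and $z_{\le J}=0$ gives $\kappa_c(z_{>J})=\tilde{\mathbb E}[1_{E_c}e^{iz_{>J}\cdot\tilde V_{>J}}]$.

Define $N=(c,\tilde V_{>J})$ on $E_c$, and $V'=\tilde V-N$. By uniqueness of Fourier transforms, (5) says that
$$\tilde{\mathbb E}[g\,\psi(V')\chi(N)]=\mathbb E[g\,\psi(V^*)]\;\tilde{\mathbb E}[\chi(N)] \tag{6}$$
for all $g\in\mathcal G$ and all bounded measurable $\psi,\chi$. In each block, $\tilde f_k$, $\tilde V_k$ and $(V'_k,N_k)$ determine one another almost surely.

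**Step 3: The effects.** Apply (6) with $g=1\{A=a\}$, which lies in the span of $\mathcal G$. It shows that $N$ is independent of $(A,V')$, and that $(A,V')$ has the law of $(A,V^*)$. With $g=Y1\{A=a\}$ it gives
$$\tilde{\mathbb E}(Y\mid A=a,V',N)=\mu_a^*(V'),\qquad\text{where }\mu_a^*(V^*)=\mathbb E(Y\mid A=a,V^*).$$
By positivity these identities hold almost surely in both arms. So $N$ drops out of each conditional expectation in (2), and
$$\tilde\theta(a,a')=\mathbb E\big[\mathbb E\{\mu^*_a(V^*)\mid A=a',V_X^*\}\big].$$
The right side involves only the first model. That model is itself an admissible second model, so the right side also equals $\theta(a,a')$. This proves part 1.

**Step 4: The latent law.** Let $k$ be active and $\tilde\phi_k$ twisted. Suppose $N_k$ has two atoms $c\ne c'$. By (6), both $V_k+c$ and $V_k+c'$ lie in $\tilde{\mathcal M}_k$ almost surely. Apply Lemma 1 to the disjoint union of the maps $\phi_k+c$, $\phi_k+c'$ and $\tilde\phi_k$. It shows that these two distinct points almost surely have the same tangent space in $\tilde{\mathcal M}_k$, contrary to (T1). So $N_k$ is constant. Enlarging $\mathcal G$ to a family that determines measures, we obtain part 3 from (6). ∎

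**Proof of Corollary 1.** Steps 1, 2 and 4 do not use positivity, so they apply within each arm. Given $A=a$, the law of $(Y,\tilde V)$ is therefore that of $(Y,V+c_a)$. By positivity, the laws of $\tilde V$ in the two arms are equivalent. Hence $\tilde V_k$ lies almost surely in $(\mathcal M_k+c_{0,k})\cap(\mathcal M_k+c_{1,k})$. Lemma 2 gives $c_0=c_1$, and (2) is invariant under this common translation. ∎

## C Proof of Lemmas 1 and 2

**Lemma 1.** Cover the set where the differential is injective by countably many open sets $O_j$ that $\Psi$ embeds. Two $N$-dimensional $C^1$ submanifolds have the same tangent space at every density point of their intersection, hence at $\mathcal H^N$-almost every point of it. Remove the preimages of the exceptional sets for all pairs $\Psi(O_i),\Psi(O_j)$. This leaves a set $G$ satisfying part 1.

Partition $G$ into Borel sets $G_j\subset O_j$. Images of Borel subsets of $G$ are Borel, so
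$$G'=\bigcup_j\Big(G_j\setminus\Psi^{-1}\Big(\bigcup_{i\ne j}\Psi(G_i)\Big)\Big)$$
is Borel. It consists of the points of $G$ whose image is shared with no other point of $G$. For Borel $S\subset G'$ we have $\Psi^{-1}(\Psi(S))\cap G=S$, and so $\int_Sk=(\Psi_\#k)(\Psi(S))=0$. Thus $k=0$ almost everywhere on $G'$. ∎

**Lemma 2.** Apply Lemma 1 to $\phi+c$ and $\phi+c'$ on two copies of $\Omega$. Outside null sets, $\phi(x)+c=\phi(x')+c'$ implies $T_x=T_{x'}$, hence $x=x'$ and $c=c'$. So distinct translates are essentially disjoint. The claims about $\mathcal C$ follow because $\mathcal H^d$ is $\sigma$-finite on $\tilde{\mathcal M}$, and is zero there if $\tilde d<d$.

*The measures $\tilde\alpha,\tilde\beta$ are carried by translates of $\mathcal M$.* Let $a,b,\tilde a,\tilde b$ be the densities of the four measures on $\Omega$ and $\tilde\Omega$. Set
$$\Psi(x,y)=\phi(x)+\tilde\phi(y),\qquad k(x,y)=a(x)\tilde b(y)-b(x)\tilde a(y).$$
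The hypothesis is $\Psi_\#k=0$. For each $y$, choose a $d$-dimensional subspace $L_y\supset\tilde T_y$. By (T2) and Fubini's theorem, $\nabla\Psi$ is injective almost everywhere, so Lemma 1 applies.

Fix $y$ with $(\tilde a(y),\tilde b(y))\ne0$, outside the null set supplied by Lemma 1 and Fubini's theorem. Since $a$ and $b$ are independent, $S=\{x:k(x,y)\ne0\}$ has positive measure. For almost every $x\in S$ there is $(x',y')\ne(x,y)$ with
$$\phi(x)+\tilde\phi(y)=\phi(x')+\tilde\phi(y'),\qquad T_x+\tilde T_y=T_{x'}+\tilde T_{y'}.$$
Injectivity of $\tilde\phi$ gives $x'\ne x$, and we have $T_{x'}\subset T_x+L_y$. By (T2), $T_{x'}=L_y$ for almost every $x\in S$. By (T1), $x'$ is then a single point $x^*$ that does not depend on $x$.

Put $c=\tilde\phi(y)-\phi(x^*)$. Then $\phi(x)+c=\tilde\phi(y')\in\tilde{\mathcal M}$ for almost every $x\in S$. Thus $c\in\mathcal C$ and $\tilde\phi(y)\in\mathcal M+c$.

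If $\mathcal C$ is empty, it follows that $\tilde\alpha=\tilde\beta=0$, and we take $\lambda=0$. Otherwise $\tilde d=d$ and
$$\tilde\alpha=\sum_{c\in\mathcal C}(\phi+c)_\#a_c,\qquad\tilde\beta=\sum_{c\in\mathcal C}(\phi+c)_\#b_c,\qquad\sum_c(\|a_c\|_1+\|b_c\|_1)<\infty.$$

*The densities are proportional.* Now let $\Psi(x,y,c)=\phi(x)+\phi(y)+c$ on $\Omega^2\times\mathcal C$, and let $k_c(x,y)=a(x)b_c(y)-b(x)a_c(y)$. Again $\Psi_\#k=0$.

Use (T1), and (T2) with $L=T_y$. For almost every $(x,y)$, the sum $T_x+T_y$ is direct and contains no third tangent space. Fubini's theorem applies here because the exceptional set is $\sigma$-compact. By Lemma 1, there is a set of full measure, invariant under exchanging $x$ and $y$, on which the fibers of $\Psi$ are exactly the pairs $\{(x,y,c),(y,x,c)\}$. Hence $k_c$ integrates to zero over every symmetric Borel set. That is, $k_c(x,y)+k_c(y,x)=0$ almost everywhere.

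Integrating against $\psi(x)\psi(y)$, with $\psi\in L^\infty(\Omega)$, gives
$$\langle a,\psi\rangle\langle b_c,\psi\rangle=\langle b,\psi\rangle\langle a_c,\psi\rangle.$$
If a product of two linear forms vanishes on a vector space, one of them vanishes on it. The form $b$ does not vanish identically on $\ker a$, so $a_c$ does. Therefore $a_c=\lambda_ca$ for a scalar $\lambda_c$. The identity becomes $\langle a,\psi\rangle\langle b_c-\lambda_cb,\psi\rangle=0$, so $b_c=\lambda_cb$. Take $\lambda=\sum_c\lambda_c\delta_c$. ∎

## D Proof of Proposition 1

Put $N=q^2$, which exceeds the dimension of every Grassmannian of $\mathbb R^q$, and write $\phi=\phi_0+\pi$. The values and Jacobians of $\pi$ at any $2N$ distinct points can be prescribed freely. To see this, use the polynomials $\prod_{j\ne i}|x-x_j|^2$ multiplied by affine functions.

We use the following count. Suppose that for each $\omega$ in an $m$-dimensional manifold we impose $k>m$ independent affine equations on $\pi$, with $C^1$ dependence on $\omega$. The solutions $(\omega,\pi)$ form a manifold of dimension smaller than that of the coefficient space. So almost no $\pi$ solves the equations for any $\omega$.

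In the last two rows below, distinct points $x_1,\dots,x_N$ are fixed and the condition is imposed for all $i\le N$. The vectors $v,v_i$ have unit length, and $B,B_i$ are $d\times d$ matrices.

| Condition | $m$ | $k$ |
|---|---|---|
| $\phi(x)=\phi(x')$, $x\ne x'$ | $2d$ | $q$ |
| $\nabla\phi(x)v=0$ | $2d-1$ | $q$ |
| $\nabla\phi(x')=\nabla\phi(x)B$, $x\ne x'$ | $2d+d^2$ | $qd$ |
| (a) $\nabla\phi(x_i)v_i\in L'$, $\dim L'=d+1$ | $<Nd$ | $N(q-d-1)$ |
| (b) $\operatorname{range}\{\nabla\phi(x_i')-\nabla\phi(x_i)B_i\}\subset L$, $\dim L=d$, all $2N$ points distinct | $<N(1+d+d^2)$ | $Nd(q-d)$ |

Since $q\ge2d+2$, we have $k>m$ in every row. The first three rows show that almost every $\phi$ is a loading satisfying (T1). By Fubini's theorem, for almost every $\phi$ the tuples $(x_1,\dots,x_N)$ admitting (a) or (b) form a null set. Fix such a $\phi$.

Each $(d+1)$-dimensional subspace meets $T_x$ trivially for almost every $x$. Otherwise the $N$th power of a set of positive measure would admit (a). This gives the first half of (T2).

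Fix $L$. Call $x'\ne x$ a *partner* of $x$ if $T_{x'}\subset T_x+L$ and $T_{x'}\neq L$. A given $x'$ is a partner of only a null set of points. Indeed, pick $v\in T_{x'}\setminus L$. Then $T_x$ meets $L+\mathbb Rv$ nontrivially for each such point $x$.

Suppose the set $S$ of points with a partner has positive measure. The partner relation is $\sigma$-compact, so it has a Borel selection $x\mapsto x'(x)$. This selection takes each value on a null set. For almost every tuple in $S^N$, the $2N$ points $x_i,x'(x_i)$ are therefore distinct, and the tuple admits (b). This contradiction proves (T2). ∎

## E Proof of Theorem 2

Write $\phi=\phi_M$ and $\gamma(x)=(2\pi)^{-d/2}e^{-x\cdot x/2}$. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ multiplied by $\gamma$. It is spanned by Hermite functions, which are eigenfunctions of the harmonic oscillator with eigenvalues at most $2k+d$. Therefore
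$$\|\nabla h\|_2^2+\big\||x|h\big\|_2^2\le(2k+d)\|h\|_2^2,\qquad h\in\mathcal P_k. \tag{7}$$
Constants $c,C$ do not depend on $k$ and may change from line to line.

**Lemma 3.** *If $\phi$ is bi-Lipschitz, then every $h\in\mathcal P_k$ satisfies*
$$\|h\|_2\le C(k+1)^{d/4}\sup_{|t|\le C\sqrt{k+1}}\Big|\int e^{it\cdot\phi(x)}h(x)\,dx\Big|.$$

*Proof.* Choose an even Schwartz function $\chi\ge0$ on $\mathbb R^q$ with $\chi(0)>0$ and Fourier transform supported in the unit ball. Put
$$k_\varepsilon(x,x')=\chi\big(\{\phi(x)-\phi(x')\}/\varepsilon\big),\qquad I=\iint h(x)h(x')k_\varepsilon(x,x')\,dx\,dx'.$$
Fourier inversion gives $I\le C\sup_{|t|\le1/\varepsilon}|\int e^{it\cdot\phi}h|^2$.

The upper Lipschitz bound gives $\int k_\varepsilon(x,x')dx'\ge c\varepsilon^d$. The lower one gives $k_\varepsilon(x,x')\le C(1+|x-x'|/\varepsilon)^{-d-3}$. Since $\|h(\cdot+a)-h\|_2\le|a|\|\nabla h\|_2$,
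$$I=\iint h(x)^2k_\varepsilon-\tfrac12\iint\{h(x)-h(x')\}^2k_\varepsilon\ \ge\ c\varepsilon^d\|h\|_2^2-C\varepsilon^{d+2}\|\nabla h\|_2^2.$$
Apply (7), with $\varepsilon$ a small multiple of $(k+1)^{-1/2}$. ∎

### Part 1

**Step 0: Conditioning on the covariates.** Let $\mathcal G$ determine measures. We first obtain a function $r$ such that, for $t$ near zero and $g\in\mathcal G$,
$$\tilde{\mathbb E}[g\,e^{it\cdot\tilde V_M}\mid f_X]=r(t)\,\mathbb E[g\,e^{it\cdot V_M}\mid f_X]. \tag{8}$$
If $f_X$ is observed, take $r(t)=\mathbb Ee^{it\cdot u_M}/\tilde{\mathbb E}e^{it\cdot\tilde u_M}$.

Otherwise block $X$ is active. Step 1 and the first induction step of Appendix B, applied to that block with $F$ in place of $F^*$, use no geometric property of $\phi_M$. They give $\tilde F_{g,c}(s,t)=\kappa_c(t)e^{ic\cdot s}F_g(s,t)$. Near $t=0$ we may take the continuous version $\kappa_c(t)=\tilde F_{1,c}(0,t)/F_1(0,t)$. Step 4 of Appendix B, applied at $t=0$, shows that only one $c$ has positive probability. We identify $\tilde V_X-c$ with $V_X$, and hence $\tilde f_X$ with $f_X$. Fourier inversion in $s$ then gives (8).

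Change factor coordinates linearly so that $\Sigma_0$ and $\tilde\Sigma_0$ are identity matrices. Define the entire function
$$H(t,m)=\int e^{it\cdot\phi(x)}\gamma(x-m)\,dx,$$
and define $\tilde H$ likewise. Taking $g=1-A$ in (8) gives, for almost every covariate value $w$ and all $t$ near zero,
$$\tilde H(t,\tilde m_0(w))=r(t)H(t,m_0(w)). \tag{9}$$

**Step 1: The ambiguity is Gaussian.** For fixed complex $t$, the function $m\mapsto e^{|m|^2/2}H(t,m)$ is the Laplace transform of a nonzero function. So it vanishes only on a null set of real $m$. By Assumption 3(b), both $H(t,m_0(w))$ and $\tilde H(t,\tilde m_0(w))$ are nonzero for almost every $w$.

The quotients $\tilde H(\cdot,\tilde m_0(w))/H(\cdot,m_0(w))$ agree near zero, hence they agree as meromorphic functions. So $r$ extends to an entire function without zeros.

Since the loadings are Lipschitz, $H$ and $\tilde H$ have order at most two in $t$. An entire quotient of two such functions of one variable also has order at most two. By Hadamard's factorization theorem, $\log r$ is a polynomial of degree at most two on every complex line through zero, and hence on $\mathbb C^q$. Since $r(-t)=\overline{r(t)}$ for real $t$,
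$$r(t)=\exp(ib\cdot t-t^\top\Delta t/2)$$
with $b$ real and $\Delta$ real symmetric, possibly indefinite. Translate $\tilde\phi$ so that $b=0$.

If $\Delta=0$, then (8) and analyticity show that the latent laws agree, and so $\tilde\theta=\theta$. It remains to show that $\tilde d=d$, and that $\Delta\ne0$ forces an affine direction.

**Step 2: The two mean functions are affinely related.** Because $\phi$ is injective, the map $m\mapsto H(\cdot,m)$ is injective and has injective derivative. Near any $m$, we can therefore recover $m$ analytically from the real and imaginary parts of finitely many values $H(t,m)$. One of countably many such neighborhoods contains $m_0(f_X)$ with positive probability. Applying its local inverse to $\tilde H(\cdot,s)/r$ defines a real-analytic map $\sigma$ on an open set. By (9) and Assumption 3(b), the identity
$$\tilde H(t,s)=r(t)H(t,\sigma(s))\quad\text{for all real }t \tag{10}$$
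holds on a set of $s$ of positive measure. By analyticity it holds on a ball.

We show that $\sigma$ is affine on each segment in this ball. Translate both factor spaces so that the segment is $s=\tau v$, with $|v|=1$ and $\sigma(0)=0$. Put
$$h_k=\partial_\tau^k\,\gamma(\cdot-\sigma(\tau v))\big|_{\tau=0}\in\mathcal P_k.$$
Differentiate (10) $k$ times at $\tau=0$. The derivative on the left is the integral of a function of modulus one against a Gaussian density times the $k$th Hermite polynomial in $v\cdot x$. Its modulus is at most $\sqrt{k!}$. Hence $|\int e^{it\cdot\phi}h_k|\le e^{C|t|^2}\sqrt{k!}$, and Lemma 3 gives
$$\|h_k\|_2\le C^{k+1}\sqrt{k!}. \tag{11}$$

Multiplication by a coordinate maps $\mathcal P_k$ into $\mathcal P_{k+1}$. Applying (7) $d+1$ times gives a bound of the form (11) for $\|(1+|x|)^{d+1}h_k\|_2$. By the Cauchy–Schwarz inequality, such a bound also holds for
$$\int x\,h_k(x)\,dx=\partial_\tau^k\sigma(\tau v)\big|_{\tau=0}.$$
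So $\tau\mapsto\sigma(\tau v)$ extends to an entire function, and $\gamma(\cdot-\sigma(\tau v))=\sum_kh_k\tau^k/k!$ for all complex $\tau$. Taking $L^2$ norms and using (11),
$$\|\gamma\|_2\,e^{|\operatorname{Im}\sigma(\tau v)|^2/2}\le\sum_k\frac{C^{k+1}|\tau|^k}{\sqrt{k!}}\le Ce^{C|\tau|^2}.$$
Thus $\operatorname{Im}\sigma(\tau v)$ grows at most linearly, and $\sigma(\tau v)$ is affine by Liouville's theorem for harmonic functions.

It follows that $\sigma$ is affine, and (10) extends to all $s$. The map $\sigma$ is injective because $s\mapsto\tilde H(\cdot,s)$ is. It is surjective because $m_0(f_X)=\sigma(\tilde m_0(f_X))$ has a density. Hence $\tilde d=d$. Reparametrize the second factor by $\sigma$. For a positive definite $\tilde\Sigma$ we obtain
$$\mathbb Ee^{it\cdot\tilde\phi(m+\tilde\Sigma^{1/2}\xi)}=e^{-t^\top\Delta t/2}\,\mathbb Ee^{it\cdot\phi(m+\xi)}\quad\text{for all real }m,t. \tag{12}$$

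**Step 3: A matrix inequality for the Jacobians.** Put $D=\tilde\Sigma-I$. Write $D=D_+-D_-$ and $\Delta=\Delta_+-\Delta_-$ for the decompositions into positive and negative parts. Let $\Gamma$ be the *graph measure* of $\phi$, that is, the image of Lebesgue measure under $x\mapsto(x,\phi(x))$. Define $\tilde\Gamma$ likewise. Equation (12) says that
$$\tilde\Gamma*N(0,\tilde\Sigma\oplus\Delta_-)=\Gamma*N(0,I\oplus\Delta_+).$$
Taking Fourier transforms gives, on compactly supported test functions,
$$\widehat{\tilde\Gamma}=e^{-W/2}\,\widehat\Gamma,\qquad W(s,t)=t^\top\Delta t-s^\top Ds. \tag{13}$$

Fix $x_0$. Let $\tilde\Gamma_\varepsilon$ and $\Gamma_\varepsilon$ be the graph measures of
$$x\mapsto\{\tilde\phi(x_0+\varepsilon x)-\tilde\phi(x_0)\}/\varepsilon\quad\text{and}\quad x\mapsto\{\phi(x_0+\varepsilon x)-\tilde\phi(x_0)\}/\varepsilon.$$
They satisfy (13) with $W/\varepsilon^2$ in place of $W$. Every graph measure obeys $|\int\psi\,d\Gamma|\le C\sup(1+|x|)^{d+1}|\psi|$ with the same $C$. If a test function $\psi$ has compact support in $\{W>0\}$, then $e^{-W/(2\varepsilon^2)}\psi\to0$ in the Schwartz space. So the transform of $\tilde\Gamma_\varepsilon$ tends to zero on $\{W>0\}$.

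On the other hand, $\tilde\Gamma_\varepsilon$ tends to the graph measure of the linear map $\tilde J=\nabla\tilde\phi(x_0)$. The transform of that measure has support $\{(-\tilde J^\top t,t):t\in\mathbb R^q\}$. So $W\le0$ on this subspace. Exchanging the two models gives the opposite inequality for $\phi$. Thus, for all Jacobians $J$ of $\phi$ and $\tilde J$ of $\tilde\phi$,
$$JDJ^\top\preceq\Delta\preceq\tilde JD\tilde J^\top. \tag{14}$$

Let $D$ have $k_+$ positive and $k_-$ negative eigenvalues. The outer matrices in (14) have the same counts, since the Jacobians are injective. By monotonicity of eigenvalues, so does $\Delta$.

Let $t\in\ker\Delta$. If $t^\top JDJ^\top t<0$, then $JDJ^\top$ is negative definite on the span of $t$ and the negative eigenspace of $\Delta$. That span has dimension $k_-+1$, which is impossible. So $t^\top(\Delta-JDJ^\top)t=0$, and positive semidefiniteness gives $JDJ^\top t=0$.

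Consequently $J$ maps $E=\operatorname{range}D$ into $E'=\operatorname{range}\Delta$. The same argument, with positive eigenspaces, applies to $\tilde J$. Both loadings therefore map each coset of $E$ into a coset of $E'$.

**Step 4: The loading is affine on these cosets.** Let $\zeta_S$ denote independent $N(0,S)$ vectors. Multiply (13) by $\exp\{-(s^\top D_+s+t^\top\Delta_-t)/2\}$ and invert. By continuity in $x$, we obtain for every $x$
$$\tilde\phi(x+\zeta_{D_+})+\zeta_{\Delta_-}\ \overset{d}{=}\ \phi(x+\zeta_{D_-})+\zeta_{\Delta_+}. \tag{15}$$
Fix a coset of $E$. By (15), both loadings map it into the same coset of $E'$. Use rescaled eigenvectors of $D$ and $\Delta$ to define coordinates $(x_+,x_-)$ and $(y_+,y_-)$ on these two cosets, with $x_\pm,y_\pm\in\mathbb R^{k_\pm}$. In these coordinates both matrices equal $\operatorname{diag}(I,-I)$.

The diagonal blocks of (14) give
$$(\partial_{x_-}\phi_-)(\partial_{x_-}\phi_-)^\top\succeq I,\qquad(\partial_{x_+}\tilde\phi_+)(\partial_{x_+}\tilde\phi_+)^\top\succeq I.$$
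Hadamard's global inverse theorem states that a $C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. It applies to $x_-\mapsto\phi_-(x_+,x_-)$ and to $x_+\mapsto\tilde\phi_+(x_+,x_-)$.

Put $a=(x_+,y_-)$ and $b=(x_-,y_+)$. Over our coset, the graph of $\phi$ then has the form $\{b=\alpha(a)\}$, and the graph of $\tilde\phi$ has the form $\{a=\beta(b)\}$. By a change of variables, both sides of (15) have continuous densities on the coset of $E'$. Their equality reads
$$\tilde\omega(b)\,e^{-|a-\beta(b)|^2/2}=\omega(a)\,e^{-|b-\alpha(a)|^2/2}\quad\text{for all }a,b,$$
where $\omega$ and $\tilde\omega$ are positive Jacobian factors. Take logarithms, subtract the identities at $(a,0)$ and $(0,b)$, and add the one at $(0,0)$. The result is
$$b\cdot\{\alpha(a)-\alpha(0)\}=a\cdot\{\beta(b)-\beta(0)\}.$$
The right side is linear in $a$, so $\alpha$ is affine. Hence $\phi$ is affine on every coset of $E$.

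If $\Delta\ne0$, choose $v\in E\setminus\{0\}$. Then $\phi(x+\tau v)=\phi(x)+\tau w(x)$ for all $x$ and $\tau$. The Lipschitz bound keeps $\phi(x+\tau v)-\phi(x'+\tau v)$ bounded as $\tau\to\infty$, so $w$ is constant. Thus $v$ is an affine direction, which proves part 1.

### Part 2

Let $\phi(x+\tau v)=\phi(x)+\tau w$ with $|v|=1$. Let $f_X$ be uniform on $(0,1)^d$, either observed or measured without error through a bounded twisted loading. Let $A\sim\operatorname{Bernoulli}(1/2)$, and let $\xi\in\mathbb R^d$ and $\zeta,\epsilon\in\mathbb R$ be standard normal, with all these variables independent. Set
$$f_M=f_X+Av+\xi,\qquad Y=v^\top f_M+\epsilon,\qquad u_M=\zeta w.$$
The natural indirect effect is $1$.

The same observations arise from $\tilde f_M=f_M+\zeta v$ and $\tilde u_M=0$, with the outcome equation
$$Y=\tfrac12(A+v^\top f_X)+\tfrac12v^\top\tilde f_M+\tilde\epsilon,\qquad\tilde\epsilon=\epsilon+\tfrac12(v^\top\xi-\zeta).$$
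Here $\tilde\epsilon$ is jointly Gaussian with $\xi+\zeta v$ and uncorrelated with it, so it is independent of $(A,f_X,\xi+\zeta v)$. This structural model satisfies Assumptions 1–3, and its natural indirect effect is $1/2$. ∎

## F Proof of Theorem 3

Write $R_Q=(R_{g,Q})_{g\in\{A,Y,AY\}}$ and $R_0=R_{Q_0}$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb B;\mathbb C^3)$, viewed as a real Hilbert space. The criterion in Algorithm 1 is
$$\|\eta_n-\hat\Phi_1(R_Q-R_0)\|^2,\qquad\eta_n=\big(\mathbb P_n[\{g-R_{g,0}(z)\}e^{iz\cdot Z}]\big)_g,\qquad\hat\Phi_1=\mathbb P_ne^{iz\cdot Z}.$$
By (3), $\eta_n$ is an average of centered terms with finite second moment. So $\eta_n$ and $\hat\Phi_1-\Phi_1$ are $O_p(n^{-1/2})$ in $L^2(\mathbb B)$. The ratios are uniformly bounded. Comparing $\hat Q$ with $Q_0$ therefore gives
$$\|\Phi_1(R_{\hat Q}-R_0)\|=O_p(n^{-1/2}). \tag{16}$$

**Part 1.** By the Arzelà–Ascoli theorem, $\mathcal Q$ is compact under uniform convergence. Both $\theta(Q)$ and $\|\Phi_1(R_Q-R_0)\|$ are continuous on it. If the latter vanishes, then $R_Q=R_0$ near the origin, and Theorem 1 gives $\theta(Q)=\theta(Q_0)$. Consistency follows from (16) and compactness.

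**Part 2.** Regard $R(\beta)=R_{Q_\beta}$ as an element of the Banach space $\mathbb H$ of bounded holomorphic $\mathbb C^3$-valued functions on the complex ball. The map $\Lambda=(R,\theta)$ is real-analytic on $B'$. Let $r$ be the maximal rank of $\nabla R$, which is attained almost everywhere. If the twisted parameters form a null set there is nothing to prove, so assume that they do not.

*Rank of $\Lambda$.* At a twisted parameter of rank $r$, the level set of $R$ is locally a manifold with tangent space $\ker\nabla R$. By Theorem 1, $\theta$ is constant on it, so $\nabla\Lambda$ has rank $r$ there. The minors of order $r+1$ of $\nabla\Lambda$ are analytic and vanish on a set that is not null. Hence $\nabla\Lambda$ has rank at most $r$ everywhere. If $r=0$, then $\theta$ is constant and we are done.

*The null set.* Choose a bounded real-linear map $\Pi:\mathbb H\to\mathbb R^r$ such that $\Pi R$ is a submersion at one point, and hence almost everywhere. Where it is a submersion, $\ker\nabla\Lambda=\ker\nabla(\Pi R)$. That set is therefore covered by countably many open sets $O_j$ on which $\Lambda=\Lambda_j\circ\Pi R$, with $\Lambda_j$ smooth.

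Call $y\in\mathbb R^r$ *good* if it is a regular value of $\Pi R$, and if $\nabla\Lambda_i(y)=\nabla\Lambda_j(y)$ whenever $\Lambda_i(y)=\Lambda_j(y)$. Almost every $y$ is good, by Sard's theorem and the Lebesgue density theorem. So $\mathcal N=\{\beta:\Pi R(\beta)\text{ is not good}\}$ is null. It does not depend on the error law.

*Expansion.* Fix $\beta_0$ as in the statement, and put $y_0=\Pi R(\beta_0)$. Each $\beta\in B$ with $R(\beta)=R_0$ lies in some $O_j$, and satisfies $\Lambda(\beta)=\Lambda(\beta_0)$ by Theorem 1. Finitely many such $O_j$ cover this compact set. Their maps $\Lambda_j$ have a common value and a common derivative $(G,\ell)$ at $y_0$, and $\Pi G=I$.

By (16) and compactness, $\hat\beta$ lies in one of these sets with probability tending to one, and $\hat\delta=\Pi R(\hat\beta)-y_0$ tends to zero in probability. Hence
$$R(\hat\beta)-R_0=G\hat\delta+o_p(|\hat\delta|),\qquad\hat\theta-\theta=\ell\hat\delta+o_p(|\hat\delta|).$$
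The linear map $S:\delta\mapsto\Phi_1G\delta$ is injective, because $G\delta$ is holomorphic and $\Phi_1\neq0$ near the origin. So (16) gives $\hat\delta=O_p(n^{-1/2})$.

For displacements $\delta$ of this order in any of these sets, the square root of the criterion is $\|\eta_n-S\delta\|+o_p(n^{-1/2})$. Every small $\delta$ is attained near the interior point $\beta_0$. In particular, the least-squares solution $\delta_n=(S^*S)^{-1}S^*\eta_n$ is attained with probability tending to one. Minimality of $\hat\beta$ then gives
$$\|S(\hat\delta-\delta_n)\|^2=\|\eta_n-S\hat\delta\|^2-\|\eta_n-S\delta_n\|^2=o_p(n^{-1}).$$
Therefore $\hat\theta-\theta=\ell(S^*S)^{-1}S^*\eta_n+o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

## G Proof of Proposition 2

Put $N=\lceil\log n\rceil$ and $J=N^q+1$. There are fewer than $J$ monomials of degree below $N$ on $\mathbb R^q$. So there is a nonzero function $b(x)=\sum_{j=1}^Jc_j\cos(2\pi jx_1)$ on the unit cube with $\int b\,\phi_M^\alpha=0$ for all $|\alpha|<N$. Scale it so that $(\sum_jc_j^2)^{1/2}=J^{-3/2}/(8\pi)$. Then $b$ is bounded by $1/4$, it is $1/4$-Lipschitz, and $\int b^2=J^{-3}/(128\pi^2)$.

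Let $A\sim\operatorname{Bernoulli}(1/2)$, and let $f_X$ be uniform and independent of everything else. Given $A=1$, let $f_M$ be uniform and $Y\sim\operatorname{Bernoulli}(1/2+b(f_M))$. Given $A=0$, let $f_M$ have density $1+b$ and $Y\sim\operatorname{Bernoulli}(1/2)$. This candidate belongs to $\mathcal Q$ and has $\theta(1,0)=1/2+\int b^2$. The candidate with $b=0$ has $\theta(1,0)=1/2$.

The total variation distance between the two observed laws is at most a constant times $\|(\phi_M)_\#b*N(0,I)\|_1$. Expanding the shifted Gaussian density in Hermite polynomials gives
$$\|(\phi_M)_\#b*N(0,I)\|_1^2\le\sum_{|\alpha|\ge N}\frac{(\int b\,\phi_M^\alpha)^2}{\alpha!}\le\sum_{k\ge N}\frac{C_0^{2k}}{k!}=o(n^{-2}).$$
The laws of the two samples are thus at total variation distance $o(1)$, while their targets differ by at least a constant times $(\log n)^{-3q}$. Le Cam's two-point inequality gives the claim. ∎
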